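# A one-identity proof of the superquantile minimization theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superquantile regression rests on a theorem of Rockafellar, Royset, and Miranda: for a square-integrable random variable and a probability level in (0, 1), the superquantile is the unique constant that minimizes the superquantile error. The paper proves this theorem in full from the definitions. Splitting one integral at the probability level displays the objective function as its minimum value plus two nonnegative terms, which vanish together only at the superquantile. The proof uses no derivatives, no convex analysis, and no earlier minimization formula. The same identity and one estimate also give short proofs of those authors' theorems on existence, uniqueness, stability, and rate of convergence of regression vectors, under their assumptions.

*Keywords:* Superquantiles; Conditional value-at-risk; Generalized regression; Measures of error

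## 1. Introduction

A regression method is usually built on an error whose best constant fit is the statistic of interest. Squared error returns the mean, and the Koenker–Bassett error returns a quantile. A risk-averse analyst may prefer a superquantile, also known as conditional value-at-risk or expected shortfall, but no expected loss returns this statistic in general (Gneiting, 2011). Rockafellar, Royset, and Miranda (2014), hereafter RRM, overcome this obstacle with an error that integrates superquantiles across probability levels. Their Theorem 1 states that the unique best constant fit under this error is the superquantile. It is the basis of their method and of the associated risk quadrangle; see Grechuk, Malandii, Rockafellar, and Uryasev (2026) for a recent account.

We know of two proofs. RRM establish finiteness through a variance bound and an estimate with three cases. They then take one-sided derivatives under the integral sign and apply the optimality condition for convex functions.

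The shorter known route is that of Rockafellar and Royset (2014, Theorem 7), which goes through the Hardy–Littlewood transform. The superquantiles of the given random variable are identified as the quantiles of an auxiliary one. To that variable one applies the minimization theorem of Rockafellar and Uryasev (2000, 2002), including its description of the optimal solutions as a quantile interval, and checks that the interval is a point. Li, Zhang, and He (2026) use the same interpretation to motivate their expected shortfall regression.

In this paper, we keep only the elementary input to that route: the superquantile is continuous, nondecreasing, and integrable as a function of the level. The auxiliary variable, the Rockafellar–Uryasev theorem, and the analysis of its solution set are all replaced by one application of

$$C+(u-C)_+=u+(C-u)_+,\qquad\text{where } u_+:=\max\{0,u\}. \tag{1}$$

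Optimality, uniqueness, and the optimal value can then be read from a single line. Splitting an integral of *quantiles* at the probability level is a familiar device in the study of expected shortfall (see for example Föllmer & Schied, 2011, Chapter 4), and we claim no novelty for it. Our contribution is the direct argument it gives for superquantiles. The theorems themselves are due to RRM.

Section 2 contains the complete proof of the main theorem. Section 3, on which that proof does not depend, derives the other three theorems of RRM. Section 4 concludes.

## 2. Quantiles, superquantiles, and errors

### 2.1. Definitions

Let $\mathcal L^2$ be the space of random variables with $\|Y\|_2:=E[Y^2]^{1/2}<\infty$. For $Y\in\mathcal L^2$ with distribution function $F_Y$, the *quantiles* and *superquantiles* are

$$q_\beta(Y):=\min\{y\mid F_Y(y)\ge\beta\},\quad \beta\in(0,1),\qquad\quad \bar q_\beta(Y):=\frac1{1-\beta}\int_\beta^1 q_u(Y)\,du,\quad \beta\in[0,1).$$

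The function $\beta\mapsto q_\beta(Y)$ is nondecreasing. Since $q_\beta(Y)\le y$ exactly when $\beta\le F_Y(y)$, this function has the distribution of $Y$ under Lebesgue measure on $(0,1)$. Subtracting a constant from $Y$ subtracts it from every quantile and hence from every superquantile.

For $\alpha\in(0,1)$, the *regret* and *error* of RRM are

$$\bar{\mathcal V}_\alpha(Y):=\frac1{1-\alpha}\int_0^1\big(\bar q_\beta(Y)\big)_+\,d\beta,\qquad\quad \bar{\mathcal E}_\alpha(Y):=\bar{\mathcal V}_\alpha(Y)-E[Y].$$

### 2.2. Minimization of regret and error

We start with the three standard properties of superquantiles that the proof requires.

**Proposition 1.** *For $Y\in\mathcal L^2$, the function $s(\beta):=\bar q_\beta(Y)$ is integrable, continuous, and nondecreasing on $[0,1)$.*

**Proof.** The Cauchy–Schwarz inequality on $(\beta,1)$ gives the integrable bound

$$|s(\beta)|\le \|Y\|_2\big/\sqrt{1-\beta}. \tag{2}$$

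Continuity holds because an integral is continuous in its lower limit. Monotonicity is visible after a change of variable: $s(\beta)=\int_0^1 q_{t+(1-t)\beta}(Y)\,dt$. $\square$

**Theorem 1 (Superquantile as unique minimizer).** *For $Y\in\mathcal L^2$ and $\alpha\in(0,1)$,*

$$\{\bar q_\alpha(Y)\}=\operatorname*{argmin}_{C\in\mathbb R}\,\{C+\bar{\mathcal V}_\alpha(Y-C)\}=\operatorname*{argmin}_{C\in\mathbb R}\,\bar{\mathcal E}_\alpha(Y-C).$$

*The first problem has the finite optimal value $\frac1{1-\alpha}\int_\alpha^1\bar q_\beta(Y)\,d\beta$.*

**Proof.** The two objective functions differ by the constant $E[Y]$, so it suffices to consider the first. Multiplied by $1-\alpha$, it is the left side of

$$(1-\alpha)C+\int_0^1(s-C)_+\,d\beta\;=\;\int_\alpha^1 s\,d\beta\;+\;\int_0^\alpha(s-C)_+\,d\beta\;+\;\int_\alpha^1(C-s)_+\,d\beta. \tag{3}$$

This identity follows by splitting the integral at $\alpha$ and using (1) on $(\alpha,1)$.

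The first term on the right is finite and independent of $C$, and the other two are nonnegative. Since $s$ is continuous, those two vanish exactly when $s\le C$ on $[0,\alpha]$ and $s\ge C$ on $[\alpha,1)$. Since $s$ is nondecreasing, this happens exactly when $C=s(\alpha)$. $\square$

Atoms require no special treatment here. If $Y$ has mass at least $1-\alpha$ at its essential supremum, as a constant does, then the objective function has a kink at its minimizer. The proof in RRM equates the two one-sided derivatives at that point and so needs a small supplement in this case.

## 3. Superquantile regression

We now turn to Theorems 2–4 of RRM, with $\alpha\in(0,1)$ fixed throughout.

### 3.1. Properties of the error

Identity (3) holds for every integrable function $s$. Taking the quantile function of $Z\in\mathcal L^2$ in place of $s$, and $\beta\in(0,1)$ in place of $\alpha$, recovers the Rockafellar–Uryasev formula

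$$\bar q_\beta(Z)=\min_{C\in\mathbb R}\Big\{C+\frac{E[(Z-C)_+]}{1-\beta}\Big\}, \tag{4}$$

because the two nonnegative terms vanish at $C=q_\beta(Z)$. Formula (4) shows that $\bar q_\beta$ is monotone, subadditive, and positively homogeneous. Hence $\bar{\mathcal E}_\alpha$ is convex and positively homogeneous.

The next estimate condenses the truncation argument in RRM's proofs of their Theorems 3 and 4.

**Lemma 1.** *Let $Z,Z'\in\mathcal L^2$.*

(a) *If $E|Z-Z'|\le a$ and $\|Z-Z'\|_2\le b$, where $0<a\le b$, then*

$$|\bar{\mathcal E}_\alpha(Z)-\bar{\mathcal E}_\alpha(Z')|\le\frac{2a}{1-\alpha}\Big(1+\log\frac ba\Big)+\big|E[Z-Z']\big|.$$

*In particular, taking $a=b$ shows that $\bar{\mathcal E}_\alpha$ is Lipschitz continuous on $\mathcal L^2$.*

(b) *$\bar{\mathcal E}_\alpha(Z)>0$ unless $Z=0$ almost surely.*

**Proof.** (a) Subadditivity and monotonicity, followed by (4) with $C=0$ and by (2), give

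$$|\bar q_\beta(Z)-\bar q_\beta(Z')|\le\bar q_\beta(|Z-Z'|)\le\min\Big\{\frac a{1-\beta},\frac b{\sqrt{1-\beta}}\Big\}.$$

The two bounds cross at $1-\beta=(a/b)^2$, so their minimum has integral $2a\log(b/a)+2a$ over $(0,1)$. The claim follows from $|u_+-v_+|\le|u-v|$.

(b) Let $I=\int_0^1(\bar q_\beta(Z))_+\,d\beta$. Since $\bar q_\beta(Z)\ge\bar q_0(Z)=E[Z]$, we have $I\ge E[Z]$. If $I>0$, then $\bar{\mathcal E}_\alpha(Z)>I-E[Z]\ge0$. If $I=0$, then $q_\beta(Z)\le\bar q_\beta(Z)\le0$ for almost every $\beta$. Thus $Z\le0$ almost surely and $\bar{\mathcal E}_\alpha(Z)=E|Z|$. $\square$

### 3.2. Existence and uniqueness

Let $X$ be an $n$-dimensional random vector, let $h:\mathbb R^n\to\mathbb R^m$ be measurable, and put $H=h(X)$. We assume from now on that $Y,H_1,\dots,H_m\in\mathcal L^2$. For $c=(C_0,C)\in\mathbb R\times\mathbb R^m$, define

$$Z(c):=Y-C_0-\langle C,H\rangle,\qquad \varphi(c):=\bar{\mathcal E}_\alpha(Z(c)),\qquad \bar{\mathcal C}:=\operatorname{argmin}\varphi .$$

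The elements of $\bar{\mathcal C}$ are the *regression vectors*.

**Theorem 2 (Existence and uniqueness).** *The function $\varphi$ is finite and convex, and $\bar{\mathcal C}$ is nonempty, closed, and convex.*

(a) *$\bar{\mathcal C}$ is bounded if and only if $\langle C,H\rangle$ is almost surely constant only for $C=0$.*

(b) *$\bar{\mathcal C}$ is a singleton if, for every $c=(C_0,C)$ and $c'=(C_0',C')$ with $C\ne C'$, the inequality*

$$\bar q_\beta\big(Z(c)+Z(c')\big)<\bar q_\beta(Z(c))+\bar q_\beta(Z(c'))$$

*holds for all $\beta<1$ sufficiently close to $1$.*

**Proof.** Finiteness and convexity follow from those of $\bar{\mathcal E}_\alpha$. On the finite-dimensional span of $1,Y,H_1,\dots,H_m$, the error is continuous, positively homogeneous, and positive away from zero. It is therefore at least $\kappa\|\cdot\|_2$ there, for some $\kappa>0$. So its minimizers over the affine subspace $\{Z(c)\mid c\in\mathbb R^{m+1}\}$ form a nonempty compact convex set. The preimage of this set under the affine map $c\mapsto Z(c)$ is $\bar{\mathcal C}$. It is nonempty, closed, and convex, and it is bounded exactly when the map is injective, which is the condition in (a).

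For (b), Theorem 1 gives

$$\bar{\mathcal D}_\alpha(Z):=\min_{t\in\mathbb R}\bar{\mathcal E}_\alpha(Z-t)=\frac1{1-\alpha}\int_\alpha^1\bar q_\beta(Z)\,d\beta-E[Z].$$

It also shows that the intercept $C_0$ of a regression vector is determined by $C$. Two distinct regression vectors $c,c'$ would thus have $C\ne C'$. Integrating the subadditivity inequality, which is strict near $\beta=1$, would give the contradiction

$$\min\varphi\le\bar{\mathcal D}_\alpha\big(Z(\tfrac{c+c'}2)\big)<\tfrac12\bar{\mathcal D}_\alpha(Z(c))+\tfrac12\bar{\mathcal D}_\alpha(Z(c'))\le\min\varphi.\qquad\square$$

In (b), RRM also assume the condition in (a) and that the left side of the inequality is nonnegative. Neither is needed.

### 3.3. Stability and rate of convergence

For $\nu=1,2,\dots$, replace $(X,Y)$ by $(X^\nu,Y^\nu)$ and define $H^\nu$, $Z^\nu$, $\varphi^\nu$, and $\bar{\mathcal C}^\nu$ accordingly. In both theorems below we assume that

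$$\sup_\nu E\big[\|H^\nu\|^2+(Y^\nu)^2\big]<\infty .$$

**Theorem 3 (Stability).** *Suppose that $(X^\nu,Y^\nu)$ converges in distribution to $(X,Y)$ and that $h$ is continuous outside a set $S$ with $\operatorname{Prob}(X\in S)=0$. If $\bar c^{\,\nu}\in\bar{\mathcal C}^\nu$ for each $\nu$, then every accumulation point of $\{\bar c^{\,\nu}\}$ lies in $\bar{\mathcal C}$.*

**Proof.** Let $c^\nu\to c$. By the continuous mapping theorem, $Z^\nu(c^\nu)$ converges in distribution to $Z(c)$. Convergence in distribution implies almost everywhere convergence of quantile functions (Billingsley, 1995, proof of Theorem 25.6). Here these functions are bounded in $L^2(0,1)$, hence uniformly integrable, so they converge in $L^1(0,1)$.

The error depends only on the distribution. We may therefore apply Lemma 1(a) to the quantile functions, regarded as random variables on $(0,1)$, with $b$ fixed and $a\to0$. This gives $\varphi^\nu(c^\nu)\to\varphi(c)$, and the same argument applies to subsequences. Along a subsequence with $\bar c^{\,\nu}\to\bar c$, every $c$ thus satisfies

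$$\varphi(\bar c)=\lim\varphi^\nu(\bar c^{\,\nu})\le\lim\varphi^\nu(c)=\varphi(c).\qquad\square$$

For the rate of convergence, let all the random vectors be defined on one probability space and set

$$\Delta^\nu:=(H^\nu-H,\,Y^\nu-Y),\qquad a_\nu:=E\|\Delta^\nu\|,\qquad b:=\sup_\nu E\big[\|\Delta^\nu\|^2\big]^{1/2}<\infty .$$

For $\epsilon>0$, let $\bar{\mathcal C}_\epsilon:=\{c\mid\varphi(c)\le\min\varphi+\epsilon\}$, and define $\bar{\mathcal C}^\nu_\epsilon$ likewise. With $\mathbb B$ the closed Euclidean unit ball, distances between sets are measured by

$$\hat d_\rho(A,B):=\inf\{\delta\ge0\mid A\cap\rho\mathbb B\subset B+\delta\mathbb B,\ \ B\cap\rho\mathbb B\subset A+\delta\mathbb B\}.$$

**Theorem 4 (Rate of convergence).** *Let $\rho>0$ be such that $\rho\mathbb B$ meets both $\bar{\mathcal C}$ and $\bar{\mathcal C}^\nu$, and put $r=\sqrt{1+\rho^2}$. For every $\epsilon>0$,*

$$\hat d_\rho(\bar{\mathcal C}^\nu_\epsilon,\bar{\mathcal C}_\epsilon)\le\frac{4\rho}{\epsilon}\,\eta,\qquad\text{where}\quad \eta:=r\left[\frac{2a_\nu}{1-\alpha}\Big(1+\log\frac b{a_\nu}\Big)+\big\|E[\Delta^\nu]\big\|\right]$$

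*if $a_\nu>0$, and $\eta:=0$ if $a_\nu=0$.*

**Proof.** If $a_\nu=0$, then $\varphi^\nu=\varphi$. Otherwise, note that $Z^\nu(c)-Z(c)=\langle(-C,1),\Delta^\nu\rangle$ and that $\|(-C,1)\|\le r$ for $c\in\rho\mathbb B$. Lemma 1(a), with bounds $ra_\nu$ and $rb$, gives $|\varphi^\nu-\varphi|\le\eta$ on $\rho\mathbb B$. Both minima are attained in this ball, so they differ by at most $\eta$. Any $c\in\bar{\mathcal C}_\epsilon\cap\rho\mathbb B$ therefore satisfies

$$\varphi^\nu(c)\le\min\varphi^\nu+\epsilon+2\eta.$$

Choose $c^*\in\bar{\mathcal C}^\nu\cap\rho\mathbb B$ and put $t=2\eta/(\epsilon+2\eta)$. By convexity, $(1-t)c+tc^*\in\bar{\mathcal C}^\nu_\epsilon$. This point is within $2\rho t\le4\rho\eta/\epsilon$ of $c$. Exchanging $\varphi$ and $\varphi^\nu$ gives the other inclusion. $\square$

The last step is the usual convexity argument for approximate minimizers; compare Rockafellar and Wets (1998, Theorem 7.69). Theorem 4 implies the bound in RRM's form,

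$$\hat d_\rho(\bar{\mathcal C}^\nu_\epsilon,\bar{\mathcal C}_\epsilon)\le\Big(1+\frac{4\rho}\epsilon\Big)\Big[a_\nu\Big(k_1\big(\log\tfrac1{a_\nu}\big)_++k_2\Big)+k_3\big\|E[\Delta^\nu]\big\|\Big],$$

with the explicit constants $k_1=2r/(1-\alpha)$, $k_2=k_1\big(1+(\log b)_+\big)$, and $k_3=r$.

## 4. Conclusions

For square-integrable random variables and levels in $(0,1)$, the superquantile minimization theorem follows from the single identity (3). Integrability of the superquantile function makes the terms finite, monotonicity gives optimality, and continuity gives uniqueness. Applied to quantiles, the same identity supplies convexity of the error. Together with Lemma 1, this yields the existence, uniqueness, and stability results of RRM without the general regression theorem for risk quadrangles or the theory of epi-convergence.
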